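# Max-Type and Sum-Type Procedures for a Mean Change of Unknown Direction: Sharp Run Lengths in Every Dimension and a Phase Transition for the CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online detection of a change in the drift of a $p$-dimensional Brownian motion. The initial drift, the covariance matrix and the size of the change are known, but its direction is not. Given a bound $d$ on the expected detection delay (EDD), we ask for the largest possible average run length (ARL). The results are asymptotic as $d^2/(p+d)\to\infty$, and $p$ may be fixed or grow. We obtain the ARL of the CUSUM procedure in closed form, up to a factor $1+o(1)$. Under Pollak's criterion, the best possible ARL is $1.781\ldots$ times as large in every dimension, and a Shiryayev-Roberts procedure started in a training sample attains it. Under Lorden's criterion, the CUSUM procedure attains the best possible ARL up to a factor $1+o(1)$ if and only if $p=o(\log\mathrm{ARL})$. Its classical optimality property therefore fails in high dimension, while that of the Shiryayev-Roberts procedure survives.

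## 1. Introduction

Suppose that a process is monitored and its mean changes at an unknown time. A stopping rule should run for a long time when there is no change, and stop soon after a change. The first requirement is measured by the average run length (ARL) and the second by the expected detection delay (EDD).

When the distributions before and after the change are known, the trade-off is well understood. The CUSUM procedure (Page 1954) takes the maximum of the likelihood ratios over the candidate change points. It is exactly optimal under the criterion of Lorden (1971); see Moustakides (1986), and Beibel (1996) and Shiryayev (1996) for Brownian motion. The Shiryayev-Roberts procedure (Shiryayev 1963; Roberts 1966) takes their sum. It is exactly optimal for a change at a distant horizon, and with a head start it is nearly optimal under the criterion of Pollak (1985). Pollak and Siegmund (1985) compared the two for Brownian motion. At equal delay their ARLs differ only by a constant factor. A theory that distinguishes them must therefore determine the ARL up to a factor $1+o(1)$, a precision often called third order.

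Less is known when the direction of the change is unknown. In fixed dimension, the $\chi^2$-CUSUM is first-order optimal (Basseville and Nikiforov 1993). Optimality up to a bounded term in the delay, that is, up to a constant factor in the ARL, was obtained by Hadjiliadis and Moustakides (2006) for two-sided changes, by Fellouris and Sokolov (2016) for several sensors, and by Halme, Veeravalli and Koivunen (2024) for a normal mean vector. Siegmund and Yakir (2008) gave a refined minimax theory for a mixture Shiryayev-Roberts rule in a fixed parametric family. In growing dimension, the available results concern the order or the leading term of the delay (Chan 2017; Chen, Wang and Samworth 2022; Malinas et al. 2025; Moen 2025). Li (2021) proposed max-type and sum-type rules based on U-statistics, with the aim of carrying the univariate results over to high dimension. His simulations favoured the max-type rule, and optimality was left open.

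In this article, we determine which of the univariate optimality properties remain true when the direction is unknown and the other parameters are known. We find three things.

1. At a given delay, the ARL of the CUSUM procedure is asymptotic to an explicit quantity $\gamma_*$, whatever the dimension.
2. Under Pollak's criterion, the optimal ARL is asymptotic to $e^{\mathsf C}\gamma_*$, where $\mathsf C=0.5772\ldots$ is Euler's constant. A sum-type rule attains it.
3. Under Lorden's criterion, the optimal ARL is asymptotic to $\gamma_*$ if and only if $p=o(\log\gamma_*)$.

To our knowledge, these are the first third-order optimality results in growing dimension, and the positive half of the last one is new even for fixed $p$.

Section 2 defines the model and the rules. Section 3 states the results, and Section 4 applies them to discretely sampled data. Section 5 discusses their limits. All proofs are in the Appendix.

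## 2. Max-type and Sum-type Stopping Rules

After centering, whitening and a change of the time unit, a change of known Mahalanobis size takes the form
$$X_t=W_t+u\,(t-\tau)^+ .$$
Here $W$ is a standard Brownian motion in $\mathbb R^p$, $\tau\ge0$ is the change point, and $u$ is an unknown unit vector. Monitoring starts at time $0$, and $X_0=0$. The path at negative times is a training sample, which may also be simulated.

We allow randomized rules. The $\sigma$-field $\mathcal F_t$ contains the path and all random numbers drawn up to time $t$, and a rule is a stopping time $T\ge0$. We write $\mathrm P_{\tau,u}$ for the law of the model and $\mathrm P_\infty$ for the law without a change. Let $\pi$ be the uniform distribution on the unit sphere and $\mathrm P_\tau=\int \mathrm P_{\tau,u}\,\pi(du)$.

The ARL is $\mathrm E_\infty T$. The EDDs of Lorden and Pollak are
$$\mathcal L(T)=\sup_{\tau,u}\ \operatorname{ess\,sup}\ \mathrm E_{\tau,u}\{(T-\tau)^+\mid\mathcal F_\tau\},\qquad 
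\mathcal P(T)=\sup_{\tau,u}\mathrm E_{\tau,u}(T-\tau\mid T>\tau).$$
For a rule with finite positive ARL, Shiryayev's EDD for a change at a distant horizon is
$$\mathcal S(T)=\frac1{\mathrm E_\infty T}\int_0^\infty \mathrm E_\tau(T-\tau)^+\,d\tau .$$
We have $\mathcal S\le\mathcal P\le\mathcal L$.

At time $t$, the likelihood ratio of $\mathrm P_s$ to $\mathrm P_\infty$ is
$$\Lambda(s,t)=e^{\ell(s,t)}=\int\exp\{u'(X_t-X_s)-(t-s)/2\}\,\pi(du).$$
For given $t-s$, it is an increasing function of
$$V(s,t)=|X_t-X_s|^2-p(t-s).$$
This is the continuous-time form of the sum of inner products of distinct observations, on which the U-statistics of Li (2021) are built. The max-type (CUSUM) and sum-type (Shiryayev-Roberts) rules are
$$T_1(a)=\inf\Big\{t\ge0:\max_{0\le s\le t}\ell(s,t)\ge a\Big\},\qquad 
T_2(A)=\inf\Big\{t\ge0:\int_0^t\Lambda(s,t)\,ds\ge A\Big\}.$$
Given a target delay $d$, we also start the sum-type rule in the training sample:
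$$T_3(A)=0\vee\inf\Big\{t\ge-d:\int_{-d}^t\Lambda(s,t)\,ds\ge A\Big\}.$$

## 3. Asymptotic Results

Let
$$q=\frac d{p+d},\qquad n=qd=\frac{d^2}{p+d}.$$
At time $d$ after a change, information arrives at a rate close to $q/2$, and the amount collected is of order $n$. **All limits are taken along an arbitrary sequence of pairs $(p,d)$ with $n\to\infty$.** We write $\sim$ when a ratio tends to one. Define
$$\gamma_*=\frac{\Gamma(p/2)\,(p+d)^2}{d\sqrt{\pi(p+2d)}}\Big(\frac2{p+d}\Big)^{p/2}\exp\Big(\frac{p+d+3}2-q\Big).$$
For $p=1$ we have $\gamma_*\sim e^{d/2+1}$, which is half the ARL of the CUSUM procedure for a known direction.

### 3.1 Average run length (ARL)

**Theorem 1.** *Fix a real number $x$, and let $a=\log(q\gamma_*/2)+x$ and $A=e^x\gamma_*$. Then*
$$\mathrm E_\infty T_1(a)\sim \mathrm E_\infty T_2(A)\sim \mathrm E_\infty T_3(A)\sim e^x\gamma_* .$$

### 3.2 Expected detection delay (EDD)

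**Theorem 2.** *With the thresholds of Theorem 1,*
$$\mathcal L(T_1)=\mathcal P(T_1)=d+\frac2q\{x+o(1)\},\qquad 
\mathcal L(T_2)=\mathcal P(T_2)=d+\frac2q\{x+1-\mathsf C+o(1)\}.$$
*Both $\mathcal P(T_3)$ and $\mathcal S(T_2)$ are of the form $d+(2/q)\{x-\mathsf C+o(1)\}$.*

When the three rules are tuned to Pollak delay $d$, their ARLs are asymptotic to
$$\gamma_*,\qquad e^{\mathsf C-1}\gamma_*\approx0.655\,\gamma_*,\qquad e^{\mathsf C}\gamma_*\approx1.781\,\gamma_* .$$
In every dimension, the max-type rule beats the sum-type rule started at zero. The order is reversed when the sum is started in the training sample. These ratios are the univariate ones (Shiryayev 1963; Pollak and Siegmund 1985).

### 3.3 Optimality

For a criterion $\mathcal D$, let $\gamma(\mathcal D)$ be the supremum of the ARL over all rules with $\mathcal D(T)\le d$.

**Theorem 3.** *With no further condition on $p$,* $\ \gamma(\mathcal P)\sim\gamma(\mathcal S)\sim e^{\mathsf C}\gamma_*$.

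Thus $T_3$ is asymptotically optimal for $\mathcal P$, and $T_2$ for $\mathcal S$, in every dimension. The max-type rule behaves differently.

**Theorem 4.** *(i) If $p/d\to0$, then $\gamma(\mathcal L)\sim\gamma_*$.*

*(ii) For every $c>0$ there is $\varepsilon_c>0$ such that, if $p\ge cd$,*
$$1+\varepsilon_c\le\liminf\frac{\gamma(\mathcal L)}{\gamma_*}\le\limsup\frac{\gamma(\mathcal L)}{\gamma_*}\le e^{\mathsf C}.$$

By (A.3) and (A.4) below, $p=o(d)$ is equivalent to $p=o(\log\gamma_*)$. Hence the CUSUM procedure attains the optimal ARL under Lorden's criterion, up to a factor $1+o(1)$, exactly when $p=o(\log\mathrm{ARL})$.

The reason is as follows. Lorden's criterion selects the worst past. In low dimension, the rule has learned the direction by the time it stops. The worst past then contributes nothing to the statistic, and it looks like the past of a typical false alarm. In high dimension, the estimated direction is still noisy, and this noise is generated after the change. A past can be sure to contribute nothing only by being visibly extreme, which a rule can exploit.

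The effect is complete if the direction is drawn independently of the past. Let
$$\bar{\mathcal L}(T)=\sup_\tau\ \operatorname{ess\,sup}\ \mathrm E_\tau\{(T-\tau)^+\mid\mathcal F_\tau\}$$
be Lorden's criterion for the mixture model. The CUSUM procedure has $\bar{\mathcal L}=\mathcal L$, since its worst case is $\tau=0$.

**Theorem 5.** *If $p\to\infty$, however slowly, then $\gamma(\bar{\mathcal L})\sim e^{\mathsf C}\gamma_*$.*

## 4. Application to discretely sampled data

Let $Z_1,Z_2,\ldots$ be independent normal vectors with known nonsingular covariance $\Sigma$. Their mean changes from a known $\mu_0$ to an unknown $\mu_1$, and $\Delta^2=(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0)$ is known. The sums $\Delta\Sigma^{-1/2}\sum_{i\le k}(Z_i-\mu_0)$ have the law of $X_{k\Delta^2}$. A delay of $D$ observations corresponds to $d=D\Delta^2$. The discrete CUSUM procedure is $T_1$ with $s$ and $t$ restricted to multiples of $\Delta^2$.

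**Corollary 1.** *Assume that $n\to\infty$, $p\ge cd$ and $q\Delta^2\to0$. There is a randomized rule with Lorden delay at most $D$ whose ARL is at least $1+\varepsilon_c-o(1)$ times that of every discrete CUSUM procedure with Lorden delay at most $D$.*

The conditions hold, for example, when $\Delta$ is fixed and $\sqrt p\ll D\ll p$.

## 5. Conclusion and discussion

For a change of known size and unknown direction, the Shiryayev-Roberts procedure keeps its optimality properties asymptotically in every dimension. The CUSUM procedure keeps its own only while the dimension is small compared with the logarithm of the ARL.

Two limitations should be stated. First, the constant $\varepsilon_c$ given by our proof is very small, and we do not determine the exact size of the loss in Theorem 4(ii). Second, we assume that the initial mean, the covariance matrix and the size of the change are known. Our theorems concern the likelihood ratio rules of Section 2. They do not cover the standardized moving-window rules of Li (2021), which estimate nuisance parameters.

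## Appendix: Technical Details

The delay calculations adapt the idea of nonlinear renewal theory (Lai and Siegmund 1979). The changes of measure are in the spirit of Yakir and Pollak (1998), and the weights used for Lorden's criterion come from Moustakides (1986).

An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Off such an event, a variable whose $L^2$ norm is polynomial in $n$ contributes $o(1)$ to an expectation. In pathwise statements, $o(1)$ and $O(\cdot)$ denote nonrandom bounds. Put
$$w=dn^{-0.1},\qquad t_0=d-w,\qquad t_1=d+w,\qquad J=[t_0,t_1].$$
Note that $d\ge n$ and $qw=n^{0.9}$.

### A.1. The likelihood function

The function $\varphi(y)=\int e^{yu_1}\pi(du)$ solves $\varphi''+(p-1)\varphi'/y=\varphi$. Put $\Psi(y^2)=\log\varphi(y)$ and $g=y\varphi/\varphi'$. Then $\Psi'(y^2)=1/(2g)$, $g(0)=p$ and $yg'=y^2+pg-g^2$.

Let $\eta\ge0$ solve $\eta^2+p\eta=y^2$. The curve $p+\eta$ increases in $y$, and $g$ decreases whenever it lies above this curve. So $g\le p+\eta$, and $g$ increases. Convexity of $\log\varphi$ gives $g(g-p+1)\ge y^2\ge g\eta$. Hence we have bounds of the type in Amos (1974):
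$$\max(p,\ y,\ p+\eta-1)\le g\le p+\eta. \tag{A.1}$$

Write $\ell(s,t)=F\{V(s,t),t-s\}$ with $F(v,h)=\Psi(ph+v)-h/2$. Its partial derivatives are $F_v=1/(2g)$ and $F_h=(p-g)/(2g)\le0$. If $h/d$ and $v/d^2$ are $1+O(n^{-0.1})$, then (A.1) gives
$$F_v=\frac{1+O(n^{-0.1})}{2(p+d)},\qquad F_h=-\frac q2\{1+O(n^{-0.1})\}. \tag{A.2}$$
Let $I(h)=F(h^2,h)$, $L=I(d)$ and $b=L+1/2-q$. By (A.1),
$$\frac h{2(p+h)}\le I'(h)\le\frac{h+1}{p+h},\qquad \frac n4\le L\le2n, \tag{A.3}$$
and $I'(h)\sim q/2$ when $h\sim d$.

In terms of the modified Bessel function $\mathrm I_\nu$, we have $\varphi(y)=(g/2)\Gamma(p/2)(2/y)^{p/2}\mathrm I_{p/2}(y)$. With $r=(\nu^2+y^2)^{1/2}$,
$$\mathrm I_\nu(y)\sim(2\pi r)^{-1/2}e^r\{y/(\nu+r)\}^\nu .$$
This holds uniformly in $y>0$ as $\nu\to\infty$, and for fixed $\nu$ as $y\to\infty$ (Olver 1974). Take $\nu=p/2$ and $y^2=d^2+pd$, so that $r=d+p/2$ and $g\sim p+d$. We obtain
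$$\gamma_*\sim2e^{b+1}/q. \tag{A.4}$$
In particular, $d/\gamma_*$ is exponentially small in $n$.

### A.2. The likelihood ratio near the change point

Work under $\mathrm P_{0,u}$, and write $\ell_t=\ell(0,t)$. By Itô's formula,
$$d\ell_t=\beta_t\,dt+\nu_t'\,dW_t,\qquad \nu_t=X_t/g(|X_t|),\qquad \beta_t=u'\nu_t-|\nu_t|^2/2 .$$
Let $H\ge1$. Using $g\ge|X_t|$ if $p\le H$, and $g\ge p$ otherwise, we get
$$\|\beta_t\|_2+\big\||\nu_t|^2\big\|_2=O\{H/(p+H)\},\qquad 0\le t\le H. \tag{A.5}$$
In particular, $\sup_{0\le t\le2d}|\ell_t|$ has $L^2$ norm $O(n)$.

Put $U=X_d-X_w$ and $\hat u=U/|U|$. For $|r|\le qw$, let
$$B(r)=-\sqrt q\,\hat u'W_{r/q},\qquad Y(r)=B(r)-|r|/2,$$
and let $Y=-\infty$ elsewhere. Then $B$ is a two-sided standard Brownian motion, independent of the increments of $X$ after time $w$.

**Lemma 1.** *There is an overwhelming event $G$, determined by $u$ and the increments on $[-2d,2d]$, on which the following hold for $-2d\le s\le t$.*

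*(a) $|\ell_d-L|\le2n^{0.8}$. Also $\ell(s,t)\le L-n^{0.85}$ for $0\le t\le t_0$, and $\ell_t\ge L+n^{0.85}$ for $d+w/2\le t\le t_1$.*

*(b) For $t\in J$,*
$$\Lambda(s,t)/\Lambda(0,t)=\{1+o(1)\}e^{Y(qs)}+O(e^{-n^{0.01}}),$$
*and $\int_0^1e^{Y(r)}dr\ge1/n$.*

*(c) For $|t-d|\le2w$, both $2\beta_t$ and $|\nu_t|^2$ equal $q\{1+o(1)\}$.*

*Proof.* We use a standard consequence of Kolmogorov's criterion and the equivalence of moments of Gaussian polynomials. Suppose a continuous field on a unit square consists of Gaussian polynomials of degree at most two, and its increments over distance $r$ have $L^2$ norm $O(\sqrt r)$. Then its Hölder seminorm of order $0.49$ has bounded moments of every order.

For $0\le t\le 2d$, let
$$\Xi(s,t)=V(s,t)-(t-s^+)^2=|W_t-W_s|^2-p(t-s)+2(t-s^+)u'(W_t-W_s).$$
Its increments over distance $r$ have $L^2$ norm $O\{\sqrt{rd(p+d)}\}$. Since $d\sqrt{p+d}=d^2n^{-1/2}$, the event $\sup|\Xi|\le d^2n^{-0.4}$ is overwhelming. So is the event $\sup_{0\le t\le2d}|u'W_t|\le dn^{-0.4}$. With (A.1), these give (c).

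By (A.1), $|\Psi(z)-\Psi(z')|\le\min\{|z-z'|/(2p),\ |z-z'|^{1/2}\}$. Use the first bound if $p\ge d$ and the second otherwise. This gives
$$|\ell(s,t)-F\{(t-s^+)^2,t-s\}|\le2n^{0.8}.$$
Part (a) now follows from (A.3) and $F_h\le0$. Using also (A.2), we get
$$\ell(s,t)\le\ell_t-n^{0.85}\qquad(t\in J,\ |s|>w). \tag{A.6}$$

For $|s|\le w$ and $t\in J$, let $\Theta(s,t)=\Xi(s,t)-\Xi(0,t)+2W_s'U$. Explicitly,
$$\Theta(s,t)=\begin{cases}|W_s|^2-p|s|-2W_s'(X_t-U),&s\le0,\\ -\Xi(0,s)-2W_s'(X_t-X_s-U)-2s\,u'(W_t-W_s),&s\ge0.\end{cases}$$
This field vanishes at $s=0$, and its increments over distance $r$ have $L^2$ norm $O\{\sqrt{rw(p+d)}\}$. So, on an overwhelming event,
$$\frac{|\Theta(s,t)|}{p+d}\le\frac{n^{0.01}w}{\sqrt{p+d}}\Big(\frac{|s|}w\Big)^{0.49}\le n^{-0.03}(1+q|s|).$$
The bounds $|B(r)|\le n^{0.01}+|r|/8$ for all $r$, and $\int_0^1e^Y\ge1/n$, also hold on an overwhelming event. Now
$$V(s,t)-V(0,t)=(t-s^+)^2-t^2-2W_s'U+\Theta(s,t),$$
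and $|U|^2=d(p+d)\{1+O(n^{-0.1})\}$. Therefore (A.2) gives
$$|\ell(s,t)-\ell_t-Y(qs)|\le n^{-0.02}(1+q|s|).$$
The error is $o(1)$ if $q|s|\le8n^{0.01}$. For larger $|s|$, this bound and (A.6) show that $\ell(s,t)-\ell_t$ and $Y(qs)$ are both below $-n^{0.01}$. This proves (b). ∎

Let $G^+\supset G$ be the event that these statements hold for $s\ge0$. It does not depend on the past.

For a Brownian motion with drift $-1/2$ on a half line, the maximum is standard exponential. The integral of its exponential has the law of $2/\mathcal E$, with $\mathcal E$ standard exponential (Dufresne 1990). Also $\mathrm E\log\mathcal E=-\mathsf C$, and $\mathrm E\log(\mathcal E+\mathcal E')=1-\mathsf C$ for an independent copy $\mathcal E'$. Hence the following three variables are bounded in $L^2$, and
$$\mathrm E\sup_{r\ge0}Y\to1,\qquad \mathrm E\log\!\int_0^\infty\! e^Y\to\log2+\mathsf C,\qquad \mathrm E\log\!\int_{-\infty}^\infty\! e^Y\to\log2+1+\mathsf C. \tag{A.7}$$

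### A.3. A Wald identity that is uniform in the dimension

**Lemma 2.** *Under $\mathrm P_{0,u}$, given any past, and uniformly over stopping times $N$ with values in $J$,*
$$\Big|\frac q2(\mathrm EN-d)-\mathrm E(\ell_N-b)\Big|\le o(1)\,(1+\mathrm E|\ell_N-b|).$$

*Proof.* Let $N'$ be another such stopping time. Optional stopping, Lemma 1(c) and (A.5) give
$$\Big|\mathrm E(\ell_N-\ell_{N'})-\frac q2\mathrm E(N-N')\Big|\le o(1)(1+q\,\mathrm E|N-N'|).$$
Applied to $N\vee N'$ and $N\wedge N'$, this shows that $q\,\mathrm E|N-N'|=O(1+\mathrm E|\ell_N-\ell_{N'}|)$.

Take $N'=t_1\wedge\inf\{t\ge t_0:\ell_t\ge b\}$. On $G^+$ we have $\ell_{N'}=b$, so $\mathrm E|\ell_{N'}-b|\to0$. It remains to prove that $\delta=N'-d$ satisfies $q\,\mathrm E\delta\to0$.

Write $\Xi_t=\Xi(0,t)$. On $G^+$,
$$b-L=\{1+o(1)\}\frac{q\delta}2+\{1+o(1)\}\frac{\Xi_{N'}}{2(p+d)} .$$
Moreover, $1/q=o(\sqrt{p+d})$, and $\sup_J|\Xi_t-\Xi_d|=o(d\sqrt{p+d})$ in every $L^k$. Hence $\delta=-\Xi_d/d+o(\sqrt{p+d})$ in every $L^k$. We have $\mathrm E\,\Xi_d^2=2d^2(p+2d)$ and $\mathrm E(\Xi_d\,u'W_d)=2d^2$. Since $|W_t|^2-pt$ and $u'W_t$ are martingales,
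$$\mathrm E\delta^2=2(p+2d)+o(p+d),\qquad \mathrm E\,\Xi_{N'}=2\mathrm E(\delta\,u'W_{N'})=-4d+o(p+d).$$

Let $z=|X_{N'}|^2-pd-d^2=(p+d)\delta+N'\delta+\Xi_{N'}$. Then $z=(p+d)\delta+o\{(p+d)^{3/2}\}$ in every $L^k$. Integrating $\Psi'$ by means of (A.1), we find on $G^+$ that
$$\frac12-q=\ell_{N'}-L=\frac{N'\delta+\Xi_{N'}}{2(p+d)}-\frac{\{1+o(1)\}z^2}{4(p+d)^2(p+2d)}+O\Big\{\frac{|z|}{(p+d)^2}\Big\}.$$
Each term on the right has $L^2$ norm $O(n)$. Their expectations are $q\,\mathrm E\delta/2+1-q+o(1)$, $-1/2+o(1)$ and $o(1)$, respectively. So $q\,\mathrm E\delta\to0$. ∎

We mostly use the lemma in the following form. Suppose that $\|N\|_2=O(d)$, and that on an overwhelming event $N\in J$ and $\ell_N-b\le Z$, where $Z$ is bounded in $L^2$. Clipping $N$ to $J$ gives
$$\frac q2(\mathrm EN-d)\le \mathrm EZ+o(1). \tag{A.8}$$
Equality holds if $\ell_N-b=Z+o(1)$ on that event.

### A.4. A bound on the ARL of an arbitrary rule

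Let $T$ have finite ARL $\gamma$, with $\gamma/\gamma_*$ bounded away from zero. Let $\lambda$ be either Lebesgue measure on $[0,\infty)$, or the measure with mass $h/q$ at each point $s_k=kh/q$, $k\ge0$, for a fixed $h\in(0,1)$.

Define a probability $Q$ as follows. Draw $\tau$ from the law proportional to $\mathrm P_\infty(T>\tau)\lambda(d\tau)$, draw $u$ from $\pi$, and draw the path from $\mathrm P_{\tau,u}(\cdot\mid T>\tau)$. Put $N=T-\tau$. The objects $\ell_t$, $Y$ and $G$ now refer to the path shifted so that the change is at $0$. We write $Q[\cdot]$ for expectation. Three facts will be used.

First, $\{T>\tau\}$ is contained in $\{T>\tau-2d\}$, which is independent of the increments after $\tau-2d$. The joint law of $u$ and these increments under $Q$ therefore has density at most $1+3d/\gamma=1+o(1)$ relative to the unconditioned law. So $G$ remains overwhelming, and (A.7) remains valid.

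Second, let $\omega(s)\ge0$ be $\mathcal F_T$-measurable weights on $[0,T)$ with $\int\omega\,d\lambda\le1$. A change of measure from $\mathrm P_\tau$ to $\mathrm P_\infty$ gives
$$Q[\omega(\tau)e^{-\ell_N}]\le1/\gamma. \tag{A.9}$$

Third, take $\omega=1/(2d)$ on $(T-t_0,T)$ in (A.9). By Lemma 1(a), $Q(G,\,N<t_0)\le2de^{L-n^{0.85}}/\gamma$. So $G'=G\cap\{N\ge t_0\}$ is overwhelming.

**Lemma 3.** *Let $f\in[0,1]$ be a function of $u$ and the pre-change path, with $Q[f]$ bounded away from zero. Put $\tilde Q=fQ/Q[f]$, and assume that $\tilde Q[N]\le d+2x/q$ for a fixed $x$. Let $\xi$ be bounded in $L^2(\tilde Q)$, with $\xi\ge-2\log n$ on $G$. If $\omega(\tau)\ge qfe^{-\xi}$ on $G\cap\{N\in J\}$, then*
$$\gamma\le\{1+o(1)\}\,\frac{\exp(b+x+\tilde Q[\xi])}{q\,Q[f]} .$$

*Proof.* Let $\bar N$ be $N$ clipped to $J$, and put $Z=\ell_{\bar N}-b$ and $\kappa=e^b/(q\gamma Q[f])=O(1)$. Use (A.9) when $N\in J$, and Lemma 1(a) when $N>t_1$. This gives
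$$\tilde Q[e^{-Z-\xi};G']\le\kappa+o(1).$$
Since $Z^-\le e^{-Z-\xi}+|\xi|$, it follows that $\tilde Q[Z^-]=O(1)$. Also $\tilde Q[\bar N]\le d+2x/q+o(1/q)$. Apply Lemma 2 given $\tau$, $u$ and the past, and average. Since $|Z|=Z+2Z^-$, we obtain $\tilde Q[Z]\le x+o(1)$. Jensen's inequality on $G'$ now gives $\kappa\ge\exp(-x-\tilde Q[\xi])-o(1)$. ∎

We use two choices of weights, both supported on $\mathcal K=[(T-2d)^+,T)$. The first is
$$\omega_1(s)=\Lambda(s,T)\Big/\int_{\mathcal K}\Lambda(r,T)\,\lambda(dr).$$
The second is for the grid. For $s_k\in\mathcal K$, let $\Lambda_k=\Lambda(s_k,T)$, $M=\max_k\Lambda_k$ and
$$\omega_2(s_k)=\frac q{hM}\Big(\Lambda_k-\max_{j<k}\Lambda_j\Big)^+ ,$$
where an empty maximum is zero. These weights integrate to one by telescoping.

Put $Y_L=\max_{j<0}Y(jh)$ and $Y_R=\max_{j\ge0}Y(jh)$. On $G\cap\{N\in J\}$, Lemma 1(b) gives
$$\omega_2(\tau)\ge\frac{qe^{\ell_N}}{hM}\{(1-e^{Y_L})^+-o(1)\},\qquad \log M\le\ell_N+\max(Y_L,Y_R)+o(1). \tag{A.10}$$

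Let $\theta_h$ be the limit of $\mathrm E(1-e^{Y_L})^+$. We claim that
$$\liminf_{h\to0}\theta_h/h\ge1/2. \tag{A.11}$$
In the limit, $Y_L$ is the sum of $\zeta\sim \mathrm N(-h/2,h)$ and an independent copy of $Y_L^+$. Thus $\mathrm EY_L^-=h/2$ and $Y_L^-\le\zeta^-$. Therefore $\theta_h\ge(1-h^{1/3})\{h/2-\mathrm E(\zeta^-;\zeta^->h^{1/3})\}$, which proves the claim.

### A.5. Proof of Theorem 1

Let $R_t=\int_0^t\Lambda(s,t)\,ds$. Since $R_t-t$ is a continuous $\mathrm P_\infty$-martingale, $\mathrm E_\infty T_2=A$ and $A-d\le \mathrm E_\infty T_3\le A$. For $T=T_1(a)$ we have $a=b+1+x+o(1)$, and we must show that its ARL $\gamma$ is asymptotic to $2e^a/q$. The ARL is finite, by considering independent trials on disjoint intervals.

*Lower bound.* Let $M_t=\sup_{0\le s\le w\wedge t}\Lambda(s,t)$, which is a $\mathrm P_\infty$-submartingale, and let $\varpi=\mathrm P_\infty(M_t\ge e^a\text{ for some }t)$.

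For $H\ge w$, the process $\Lambda(w-r,H)$, $0\le r\le w$, is a continuous martingale in reversed time. Doob's maximal inequality is an equality at levels above its initial value. Integrating over these levels gives
$$\mathrm E_\infty(M_H;E)=\mathrm E_0(1+Z_H;E),\q\quad Z_H=\sup_{0\le s\le w}\ell(s,H)-\ell(w,H),$$
for every event $E$ determined by the increments on $[w,H]$.

Under $\mathrm P_0$, time reversal shows that $Z_H$ has the law of $\sup_{H-w\le t\le H}(\ell_t-\ell_{H-w})$. Put $H_j=2^j(t_1+w)$. By Lemma 1(c), (A.5) and Doob's $L^2$ inequality,
$$\mathrm E_0Z_{H_0}\le\{1+o(1)\}qw/2,\qquad \|Z_{H_j}\|_2=O(2^jn).$$
Also, for every $k$,
$$\mathrm P_0\{\ell(w,H_j)<a\}=O\{(2^jn)^{-k}\}.$$
For $j=0$ this is Lemma 1(a). For $j\ge1$, apply that lemma with $d$ replaced by $d'=H_j-w\ge2^jd$. Then $n'=d'^2/(p+d')\ge2^jn$, and $I(d')-L\ge n'/8$ by (A.3).

Split according to the interval that contains the first crossing. Doob's inequality and the Cauchy-Schwarz inequality give
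$$e^a\varpi\le \mathrm E_\infty M_{H_0}+\sum_{j\ge0}\mathrm E_\infty\{M_{H_{j+1}};\ell(w,H_j)<a\}\le\{1+o(1)\}\frac{qw}2 .$$

We finish as in Lorden (1971). The alarm is caused by some $s\in[kw,(k+1)w]$ with $T>kw$. The event that this block ever crosses the threshold is independent of $\mathcal F_{kw}$. So
$$1\le\varpi\sum_{k\ge0}\mathrm P_\infty(T>kw)\le\varpi(\gamma/w+1), \tag{A.12}$$
and $\gamma\ge\{1-o(1)\}2e^a/q$.

*Upper bound.* Use Section A.4 with the grid. For this rule $M\le e^a$, and $N\in J$ on $G'$. By (A.9) and (A.10), $1/\gamma\ge(q/h)e^{-a}\{\theta_h-o(1)\}$. Let $h\to0$ and use (A.11). ∎

### A.6. Proofs of Theorems 2 and 3

*A bound for all rules.* Suppose that $\mathcal S(T)\le d+2x/q$. We claim that
$$\mathrm E_\infty T\le\{1+o(1)\}e^{\mathsf C+x}\gamma_* . \tag{A.13}$$
We may assume that $\mathrm E_\infty T/\gamma_*$ is bounded away from zero. Take $\lambda$ to be Lebesgue measure, so that $Q[N]=\mathcal S(T)$. By Lemma 1(b), Lemma 3 applies with $f=1$, $\omega=\omega_1$ and $\xi=\log\int e^Y+o(1)$. Then (A.4) and (A.7) give (A.13). Replacing $T$ by $T\wedge t$ increases none of $\mathcal P$, $\mathcal L$ and $\bar{\mathcal L}$. For these criteria, we may therefore always assume that the ARL is finite.

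*The rules $T_1$ and $T_2$.* Discarding the candidate change points before a given time can only postpone the alarm. Together with rotation invariance, this gives $\mathcal L(T)=\mathcal P(T)=\mathrm E_{0,u}T$ for both rules. It also gives $\mathrm P_{0,u}(T>2kd)\le \mathrm P_{0,u}(T>2d)^k$.

On $G^+$ both rules stop in $J$, so their $L^2$ norms are $O(d)$. On the same event,
$$\ell_{T_1}=a-\sup_{r\ge0}Y+o(1),\qquad \ell_{T_2}=\log(qA)-\log\int_0^\infty e^Y+o(1).$$
Since $\log(qA)=b+1+\log2+x+o(1)$, the first two formulas of Theorem 2 follow from (A.7) and (A.8).

*Conditioning on survival.* Let $S(t)=\mathrm P_\infty(T_2>t)$. We claim that, for large $n$ and every $t$,
$$S(t+d)\ge(1-17d/A)S(t). \tag{A.14}$$
For $t\le0$ this follows from Doob's inequality. For $t>0$, optional stopping and a change of measure give
$$A\{S(t)-S(t+d)\}\le dS(t)+\mathrm E_\infty(R_t;T_2>t)\le dS(t)+\int_0^tS(s)\,\mathrm P_0(T_2>t-s)\,ds .$$
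If (A.14) holds up to time $t-d$, then $S(s)\le2^{\lceil(t-s)/d\rceil}S(t)$. Since $\mathrm P_0(T_2>2kd)\le8^{-k}$, the integral is at most $16dS(t)$. Induction over intervals of length $d$ proves the claim.

*The rule $T_3$.* By (A.14), given $T_3>\tau$, the increments after $\tau-2d$ have density at most $1+o(1)$ relative to their unconditioned law, uniformly in $\tau$. Shift the change to $0$. The delay is at most
$$N=\inf\Big\{t\ge0:\int_{-d}^t\Lambda(s,t)\,ds\ge A\Big\}.$$
On $G$, we have $N\in J$ and $\ell_N=\log(qA)-\log\int_{-\infty}^\infty e^Y+o(1)$. By (A.7) and (A.8),
$$\mathcal P(T_3)\le d+(2/q)\{x-\mathsf C+o(1)\}.$$
The same bound holds for the conditional delay of $T_2$ when $\tau\ge d$. The range $\tau<d$ contributes $O(d^2/A)=o(1/q)$ to $\mathcal S(T_2)$. The matching lower bounds follow from (A.13) and Theorem 1. This proves Theorem 2.

Theorem 3 follows from (A.13) with $x=0$, and from the rule $T_3$ with $x\uparrow\mathsf C$. ∎

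### A.7. Proof of Theorem 4(i)

The CUSUM procedure gives $\liminf\gamma(\mathcal L)/\gamma_*\ge1$. Conversely, let $\mathcal L(T)\le d$, with finite ARL $\gamma\ge\gamma_*$. Use Section A.4 with the grid.

Define $Y_L^u$ in the same way as $Y_L$, with $u$ in place of $\hat u$, and put $f=(1-e^{Y_L^u})^+$. This is a function of $u$ and the past. Lorden's criterion therefore gives $\tilde Q[N]\le d$. Also $Q[f]\to\theta_h$.

We have $u'\hat u=\sqrt q\{1+o_P(1)\}$, and $q\to1$ by assumption. Given $\hat u$, the difference between the two Brownian motions defining $Y_L$ and $Y_L^u$ has variance rate $|u-\hat u|^2=o_P(1)$. Both maxima are attained at a distance from zero that is bounded in probability. Hence $Y_L-Y_L^u\to0$ in probability.

Fix $\epsilon\in(0,1)$ and take $\omega=\epsilon\omega_1+(1-\epsilon)\omega_2$. By Lemma 1(b) and (A.10), on $G\cap\{N\in J\}$,
$$\frac hq\,\omega(\tau)\ge\chi:=\max\Big\{\frac\epsilon{2\sum_je^{Y(jh)}},\ \ (1-\epsilon)(1-e^{Y_L})^+e^{-Y_R}-o(1)\Big\}.$$
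Put $\xi=\log h+\log^+(f/\chi)$. The first term of $\chi$ shows that $\xi$ is bounded in $L^2$. Since $\tilde Q(f\le y)\le y/Q[f]$ for every $y>0$, the second term shows that, under $\tilde Q$,
$$\xi\le\log\{h/(1-\epsilon)\}+Y_R+o_P(1).$$
The variable $Y_R$ is independent of $u$ and the past, and its mean is at most one. Lemma 3 now yields
$$\gamma\le\{1+o(1)\}\frac{h\,e^{b+1}}{(1-\epsilon)\,q\,\theta_h}.$$
Let $\epsilon\to0$ and $h\to0$, and use (A.4) and (A.11). ∎

### A.8. Proofs of Theorem 4(ii) and Theorem 5

The upper bounds follow from (A.13). We construct rules for the lower bounds. In both cases $p\to\infty$.

**A safeguard against irregular pasts.** Fix an integer $m\ge2$. Let $s_k=k/q$ and $v=(p\wedge n)^{1/4}\sqrt p/q$. Then $v=o(p+d)$ and $v=o(p/q)$.

Call $s_k$, $k\ge0$, *irregular* if $|V(s,s')|>v$ for some $s\le s'$ in $[s_{k-m-1},s_k]$. The safeguard raises an alarm when $\ell(s_k,t)\ge b-1$ for an irregular $s_k$.

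Under $\mathrm P_\infty$, the supremum of $|V|$ over this interval is $O_P(\sqrt p/q)$, by the criterion used in Lemma 1. The process $\ell(s_k,\cdot)$ is independent of this supremum and reaches $b-1$ with probability at most $e^{1-b}$. So each $k$ raises an alarm with probability $o(e^{-b})$. By the argument of (A.12), the safeguard causes the alarm of a combined rule with ARL $\gamma$ with probability at most
$$o(e^{-b})(q\gamma+m+2). \tag{A.15}$$

Now fix a change point and a past, and shift the change to $0$. Let $s^*\in(0,1/q]$ be the first grid point after it. Call the past *regular* if $|V|\le v$ on all subintervals of $[-m/q,0]$.

If the past is not regular, then $s^*$ is irregular. Let $N$ be the first of two times: the safeguard alarm from $s^*$, and the alarm of $T_1$ or $T_2$ restarted at $0$. On $G^+$, $\ell_N\le b-1-Y(qs^*)+o(1)$. Since $\mathrm EY(qs^*)\ge-1/2$, (A.8) gives $\mathrm EN<d$ for large $n$. Each rule below contains the safeguard and stops no later than such a restarted rule. We therefore need only consider regular pasts. All estimates below are uniform over them.

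**Proof of Theorem 5.** Fix $x<\mathsf C$ and $A=e^x\gamma_*$. Stop at $T_3(A)$ or at the safeguard alarm, whichever comes first. If the ARL is $\gamma$, optional stopping shows that $T_3$ comes first with probability at most $(\gamma+d)/A$. With (A.15), this gives $\gamma\ge\{1-o(1)\}A$.

Given a regular past, the delay is at most the first time $N$ at which
$$\int_0^t\Lambda(s,t)\,ds+\int_{-m/q}^0\min\{\Lambda(s,t),\ m\Lambda(0,t)\}\,ds\ge A .$$
On $G^+$ we have $N\in J$.

For $s\le0$, $V(s,t)-V(0,t)=V(s,0)-2X_s'X_t$. Under $\mathrm P_0$ the future is rotation invariant, and regularity gives $|X_s|^2=O(p/q)$. Hence $\sup_{t\in J}|X_s'(X_t-U)|$ has $L^2$ norm $O\{\sqrt{w(p+d)/q}\}=o(p+d)$. By (A.2), for each $r\in[-m,0]$,
$$\sup_{t\in J}|\ell(r/q,t)-\ell_t-Y(r)|\to0\quad\text{in probability}.$$

By regularity and polarization, $qX_{r/q}'X_{r'/q}/p\to|r|\wedge|r'|$ for $r,r'\in[-m,0]$. The vector $\hat u$ is uniform on the sphere, and $p\to\infty$. So, although the past is fixed, the finite-dimensional laws of $B$ on $[-m,0]$ converge to those of Brownian motion. This part of $B$ is a function of $\hat u$, and is therefore independent of the part on $r\ge0$.

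The bounded variable $\int_{-m}^0(e^Y\wedge m)$ consequently converges in law, since all its moments converge. By Fubini's theorem,
$$\ell_N=\log(qA)-\log\Big\{\int_0^\infty e^Y+\int_{-m}^0(e^Y\wedge m)\Big\}+o_P(1).$$
The truncation at $m$ makes $\ell_N-b$ bounded in $L^2$ on $G^+$. As $m\to\infty$, the limiting mean of the last logarithm increases to $\log2+1+\mathsf C$. For a sufficiently large fixed $m$, (A.8) gives $\mathrm EN<d$ for large $n$. Letting $x\uparrow\mathsf C$ proves Theorem 5. ∎

**Proof of Theorem 4(ii).** Put $c'=c/(1+c)$, so that $1-q\ge c'$. Let
$$Y^*=\sup_{r\ge0}Y(r),\qquad E_0=\Big\{Y^*\le1,\ \min_{0\le r\le1}Y(r)\ge-1\Big\}.$$
The probability of $E_0$ is at least an absolute constant $c_0>0$. Choose $K$ so large that $2e^3\,\mathrm P\{|\mathrm N(0,2)|\ge K\}\le c_0/8$, and put
$$\epsilon=\mathrm P\{\mathrm N(0,c'/2)\ge K+7\},\qquad a=b+1+\epsilon c_0/4 .$$
The rule stops at the first of three alarms.

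1. The CUSUM alarm $\max_{-2/q\le s\le t}\ell(s,t)\ge a$.
2. The safeguard alarm with $m=2$.
3. The alarm of a side test. At each time $s_k\ge0$, a side test is started with probability $\epsilon$, using a fresh coin. It waits until $\ell(s_k,t)$ first reaches $a-3$. At that time it raises an alarm if
$$\frac{\sqrt q\,|(X_t-X_{s_k})'(X_{s_k}-X_{s_{k-2}})|}{|X_t-X_{s_k}|}\ge K, \tag{A.16}$$
and otherwise it is discarded.

*The ARL.* Under $\mathrm P_\infty$, given the increments after $s_k$, the left side of (A.16) has the law of $|\mathrm N(0,2)|$. Each $k$ therefore produces a side alarm with probability at most $\varpi'=\epsilon c_0e^{-a}/16$. The argument of (A.12), together with (A.15), gives
$$1\le\varpi(\gamma/w+2)+\{\varpi'+o(e^{-a})\}(q\gamma+4).$$
Hence
$$\liminf\frac\gamma{\gamma_*}\ge\frac{1+\epsilon c_0/4}{1+\epsilon c_0/8}=:1+\varepsilon_c .$$

*The EDD.* Fix $u$ and a regular past, and let $s_*=s^*-2/q\in(-2/q,-1/q]$. The delay is at most the minimum $N$ of three times: the alarm of $T_1(a)$ restarted at $0$, the first $t\ge t_0$ with $\ell(s_*,t)\ge a$, and the alarm of the side test at $s^*$. On $G^+$, we have $N\in J$ and $\ell_N\le a-Y^*+o(1)$. Define two events:

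- $E_1$: $\ell(s_*,t)-\ell_t\ge2$ for all $t\in J$.
- $E_2$: the side test at $s^*$ is started, and (A.16) holds for it at all $t\in J$.

On $G^+\cap E_1$ we have $\ell_N\le a-2$. On $G^+\cap E_0\cap E_2$ we have $\ell(s^*,N)\le a-3$, so that $\ell_N\le a-2+o(1)$. Let $E=E_0\cap(E_1\cup E_2)$. Then $\ell_N\le a-Y^*-\mathbf 1_E+o(1)$ on $G^+$, and (A.8) gives
$$\frac q2(\mathrm EN-d)\le\frac{\epsilon c_0}4-\mathrm P(E)+o(1). \tag{A.17}$$
It remains to prove that $\mathrm P(E)\ge\epsilon c_0/2-o(1)$.

Let $z=-X_{s_*}$, which is a fixed vector. Put
$$\mu=q\,u'z,\qquad \sigma^2=\frac{q|z|^2}{p+d},\qquad \zeta=\frac{z'(W_d-W_w)}{|z|\sqrt{d-w}} .$$
The variable $\zeta$ is standard normal, and $\zeta$, $E_0$ and the coin at $s^*$ are independent. Regularity gives $\sigma^2=(1-q)\,q|s_*|\{1+o(1)\}$, so $c'/2\le\sigma^2\le3$. This lower bound is where $p\ge cd$ matters.

Uniformly in $t\in J$, both $z'X_t/(p+d)$ and $z'(X_t-X_{s^*})/(p+d)$ equal
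$$\mu\{1+o(1)\}+\sigma\zeta+o_P(1).$$
Writing $X_{s^*}=s^*u+W_{s^*}$ and replacing $X_t-X_{s^*}$ by $U$, as in Lemma 1, we also have
$$\frac{X_{s^*}'(X_t-X_{s^*})}{p+d}=\frac{qs^*}2-Y(qs^*)+o_P(1).$$
On $E_0$, this is at most $3/2+o_P(1)$ in absolute value. Finally, $\sqrt q/|X_t-X_{s^*}|=\{1+o_P(1)\}/(p+d)$. There are two cases.

Suppose that $|\mu|\ge K+3$. Apart from probability $o(1)$, condition (A.16) holds throughout $J$ whenever $E_0$ occurs and $\zeta$ has the sign of $\mu$. So $\mathrm P(E_0\cap E_2)\ge\epsilon c_0/2-o(1)$.

Suppose that $|\mu|<K+3$. Since $V(s_*,t)-V(0,t)=V(s_*,0)+2z'X_t$, regularity and (A.2) give
$$\ell(s_*,t)-\ell_t=\mu+\sigma\zeta-q|s_*|/2+o_P(1),$$
uniformly on $J$. Apart from probability $o(1)$, the event $E_1$ occurs whenever $\sigma\zeta\ge K+7$. So $\mathrm P(E_0\cap E_1)\ge\epsilon c_0-o(1)$.

By (A.17) and the bound for irregular pasts, the rule has $\mathcal L\le d-\epsilon c_0/(4q)$ for large $n$. ∎

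### A.9. Proof of Corollary 1

Interpolate the partial sums by independent Brownian bridges, and simulate the training path. For a change at a sampling time, the resulting process follows the model of Section 2. Run the rule of Theorem 4(ii), and round its alarm up to a sampling time. This does not decrease the ARL, and it adds at most $\Delta^2=o(1/q)$ to the delay. The delay therefore remains below $d$.

The discrete CUSUM procedure never stops before $T_1$ with the same threshold. By Theorem 2, a delay of at most $d$ forces $a\le b+1+o(1)$. By monotonicity, it suffices to show that its ARL, in continuous time units, is at most $\{1+o(1)\}2e^a/q$ when $a-b$ is bounded.

Repeat the upper bound of Section A.5, changing $h$ by $o(1)$ so that $h/q$ is a multiple of $\Delta^2$. The only new point is the overshoot. Under $Q$, let $C_t$ be the maximum of $\ell(s,t)$ over the candidate change points $s\in[-2d,t]$ of the discrete rule. On $G$, Lemma 1(b) shows that $C_t-\ell_t$ is constant on $J$, up to $o(1)$.

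Fix $\epsilon>0$, and let $t'$ be the first real time after $t_0$ with $C_t\ge a+\epsilon$. On $G$ we have $t'\le d+w/2$. Between $t'$ and the next sampling time, $\ell_t$ moves by $o_P(1)$, by Lemma 1(c) and $q\Delta^2\to0$. With probability tending to one, the discrete rule stops by that sampling time, $N\in J$, and $\log M\le C_N\le a+2\epsilon$. Now (A.9) and (A.10) give
$$1/\gamma\ge(q/h)e^{-a-2\epsilon}\{\theta_h-o(1)\}.$$
Let $\epsilon\to0$ and $h\to0$. ∎

## Reference

Amos, D. E. (1974), "Computation of modified Bessel functions and their ratios," *Mathematics of Computation*, 28, 239-251.

Basseville, M. and Nikiforov, I. V. (1993), *Detection of Abrupt Changes: Theory and Application*, Prentice Hall.

Beibel, M. (1996), "A note on Ritov's Bayes approach to the minimax property of the cusum procedure," *The Annals of Statistics*, 24, 1804-1812.

Chan, H. P. (2017), "Optimal sequential detection in multi-stream data," *The Annals of Statistics*, 45, 2736-2763.

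Chen, Y., Wang, T. and Samworth, R. J. (2022), "High-dimensional, multiscale online changepoint detection," *Journal of the Royal Statistical Society, Series B*, 84, 234-266.

Dufresne, D. (1990), "The distribution of a perpetuity, with applications to risk theory and pension funding," *Scandinavian Actuarial Journal*, 39-79.

Fellouris, G. and Sokolov, G. (2016), "Second-order asymptotic optimality in multisensor sequential change detection," *IEEE Transactions on Information Theory*, 62, 3662-3675.

Hadjiliadis, O. and Moustakides, G. V. (2006), "Optimal and asymptotically optimal CUSUM rules for change point detection in the Brownian motion model with multiple alternatives," *Theory of Probability and its Applications*, 50, 75-85.

Halme, T., Veeravalli, V. V. and Koivunen, V. (2024), "Quickest change detection for multiple data streams using the James-Stein estimator," arXiv:2404.05486.

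Lai, T. L. and Siegmund, D. (1979), "A nonlinear renewal theory with applications to sequential analysis II," *The Annals of Statistics*, 7, 60-76.

Li, J. (2021), "Max-type and sum-type procedures for online change-point detection in the mean of high-dimensional data," arXiv:2107.11931.

Lorden, G. (1971), "Procedures for reacting to a change in distribution," *The Annals of Mathematical Statistics*, 42, 1897-1908.

Malinas, R., Song, D., Robinson, B. D. and Hero, A. O. (2025), "High-dimensional sequential change detection," arXiv:2502.05377.

Moen, P. A. J. (2025), "A grid-based methodology for fast online changepoint detection," arXiv:2504.09573.

Moustakides, G. V. (1986), "Optimal stopping times for detecting changes in distributions," *The Annals of Statistics*, 14, 1379-1387.

Olver, F. W. J. (1974), *Asymptotics and Special Functions*, Academic Press.

Page, E. S. (1954), "Continuous inspection schemes," *Biometrika*, 41, 100-115.

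Pollak, M. (1985), "Optimal detection of a change in distribution," *The Annals of Statistics*, 13, 206-227.

Pollak, M. and Siegmund, D. (1985), "A diffusion process and its applications to detecting a change in the drift of Brownian motion," *Biometrika*, 72, 267-280.

Roberts, S. W. (1966), "A comparison of some control chart procedures," *Technometrics*, 8, 411-430.

Shiryayev, A. N. (1963), "On optimum methods in quickest detection problems," *Theory of Probability and its Applications*, 8, 22-46.

Shiryayev, A. N. (1996), "Minimax optimality of the method of cumulative sums (cusum) in the case of continuous time," *Russian Mathematical Surveys*, 51, 750-751.

Siegmund, D. and Yakir, B. (2008), "Minimax optimality of the Shiryayev-Roberts change-point detection rule," *Journal of Statistical Planning and Inference*, 138, 2815-2825.

Yakir, B. and Pollak, M. (1998), "A new representation for a renewal-theoretic constant appearing in asymptotic approximations of large deviations," *The Annals of Applied Probability*, 8, 749-774.
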